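# How Fast Can an Inner Loop Reach the Floor? Conditionally Optimal Rates for Sign-Lost Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained base fixes an error floor for the sign-lost relation $y=|u^\top k+e|$. We ask how quickly an inner loop can approach that floor from $n$ examples with $d$-dimensional keys. The signal is bounded, the residual is Gaussian with fixed known variance, and the key distribution is arbitrary. Unlimited computation gives excess error $\tilde O(d/n)$, and we give polynomial-time learners with excess error $\tilde O(\min\{\sqrt{d/n},\,d^2/n\})$. Assuming that two thin parallel Gaussian pancakes cannot be detected efficiently from subquadratically many samples, we prove that no polynomial-time learner improves this rate by a power of $d$, at any context size $n=d^\alpha$ with $\alpha>1$. The bound holds on nearly isotropic bases and for learners that know the key distribution. Under this assumption, the quadratic closed-form head has the best worst-case exponent of any efficient inner loop once $n\ge d^3$. Relations between two independent whitened items are easier: efficient learners reach $\tilde O(d/n)$ when the signal variance is bounded below, and $\tilde O((d/n)^{3/4})$ at every signal variance. Unconditional statistical-query lower bounds give the exponents $1/2$ and $3/4$ for $\alpha<2$ and $\alpha<3$, respectively.

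## 1 Introduction

A self-iterating model runs a solver on its context before answering. Anonymous (2027), called *Six Requirements* below, studies such solvers on relations whose labels have lost a sign. It gives two diagnostics of a base: the undecodable fraction $\nu$, which sets an error floor (R1), and the ratio of context size to key dimension (R2). On three bases that pass both, its lifted loop outperforms a closed-form head on quadratic features.

We ask how far that advantage can be pushed. Once a base passes both diagnostics, how close to the floor can any efficient inner loop be guaranteed to get?

**The limit.** Under a hardness hypothesis for Gaussian mixtures, the answer, up to factors $d^{o(1)}$, is
$$\operatorname{rate}(d,n)=\min\Big\{\sqrt{d/n},\ d^2/n\Big\}.$$
The lower bound (Section 3) allows any polynomial number of iterations and chains, any readout, and knowledge of the key distribution. A one-pass update of a matrix memory attains the first term, and the quadratic head attains the second (Section 4). The room for improvement over that head's guarantee is therefore a factor of about $d^{3/2}/\sqrt n$, which disappears at $n=d^3$.

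**Pairs and phase retrieval.** *Six Requirements* describes pair differences and phase retrieval by one equation. On general bases their complexity differs. When the two items of a pair are independent and whitened, and the signal variance is bounded below, one eigenvector computation removes the gap (Section 5). For weak signals a new exponent, $3/4$, appears.

**Table 1: Worst-case excess error at $n=d^\alpha$, $\alpha>1$, up to factors $d^{o(1)}$.** Unlimited computation attains $d/n$ in every row.

| Relation | Polynomial-time learner | Lower bound |
|---|---|---|
| Arbitrary keys, $\alpha\le3$ | $\sqrt{d/n}$ | matching under Hypothesis H; also for statistical queries if $\alpha<2$ |
| Arbitrary keys, $\alpha\ge3$ | $d^2/n$ | matching under Hypothesis H |
| Independent whitened items | $(d/n)^{3/4}$ | same exponent for statistical queries if $\alpha<3$ |
| The same, signal variance bounded below | $d/n$ | – |

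## 2 Setting

**Bases and tasks.** A *base* is a distribution $\mathcal D$ of keys $k\in\mathbb R^d$. A *task* is a pair $(\mathcal D,u)$ with $|u^\top k|\le3$ almost surely. Its labels are
$$y=|m+\sigma\xi|,\qquad m=u^\top k,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }k. \tag{1}$$
We write $s=\mathbb E m^2$, so the noise ratio is $\nu=\sigma^2/(\sigma^2+s)$. Unlike *Six Requirements*, we do not take $m$ to be Gaussian. The number $\sigma>0$ is fixed and known, and $n\ge d\ge4$. Constants $c,C>0$ depend only on $\sigma$ and on any fixed exponents.

**Excess over the floor.** Let $F_\sigma(m)=\mathbb E|m+\sigma\xi|$. A learner sees $n$ independent examples and a fresh key $k_q$, and predicts $\hat y_q$. Its excess error is
$$\mathcal E=\mathbb E(\hat y_q-y_q)^2-\mathbb E\operatorname{Var}(y\mid k)=\mathbb E\big(\hat y_q-F_\sigma(u^\top k_q)\big)^2.$$
The subtracted term is the floor of R1 before normalization. Learners may be randomized. Running times count real arithmetic, and we regard Gaussian sampling and eigendecomposition as polynomial-time operations.

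**Link and readout.** For $q\ge0$ define
$$\psi(q)=\begin{cases}-\cos\sqrt q,&q\le9,\\ -\cos3+\min\{q-9,1\},&q>9,\end{cases}\qquad G(q)=F_\sigma\big(\sqrt{\min\{q,9\}}\big),$$
and put $G(q)=G(0)$ for $q<0$. The bounded label $z=-e^{\sigma^2/2}\cos y$ satisfies $\mathbb E[z\mid k]=\psi(m^2)$.

The *quadratic head* fits $y^2-\sigma^2$ by least squares on the features $kk^\top$ and applies $G$. Standard regression theory gives two reference points.

**Proposition 1 (Reference rates).** On every task, (a) a learner with unlimited computation has $\mathcal E\le Cd\log n/n$, and (b) the quadratic head has $\mathcal E\le Cd^2\log n/n$.

All proofs are in Appendix A.

## 3 Computation: a limit for every efficient inner loop

For a unit vector $v\in\mathbb R^D$ and a thickness $\tau\in(0,1)$, the *two-pancake law* $\Pi_{v,\tau}$ is the distribution of
$$x=\big(\sqrt{1-\tau^2}\,\omega+\tau g\big)v+g_\perp .$$
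Here $\omega$ is a uniform sign, $g\sim\mathcal N(0,1)$ and $g_\perp\sim\mathcal N(0,I-vv^\top)$, all independent. Its first three moments are those of $\mathcal N(0,I)$.

**Hypothesis H.** Fix $a<2$ and $b>0$. Let $v$ be uniform on the sphere and $\tau=D^{-b}$. No randomized polynomial-time test distinguishes $\lfloor D^a\rfloor$ samples of $\Pi_{v,\tau}$ from as many samples of $\mathcal N(0,I_D)$ with both error probabilities tending to zero.

This is a testing form, at inverse-polynomial thickness, of a conjecture of Davis et al. (2021). Section 6 reviews the evidence.

Call a task *regular* if its base is uniform on a symmetric set of at most $2d^2$ keys and
$$\tfrac12I\preceq\mathbb E kk^\top\preceq2I,\qquad \|k\|^2\le2d,\qquad 0.9\le|u^\top k|\le1.1$$
for every key in that set.

**Theorem 2 (Limit of efficient self-iteration).** Assume Hypothesis H. Fix $\sigma>0$, $\alpha>1$ and $\gamma\in(0,1]$, and let $n=\lfloor d^\alpha\rfloor$. No polynomial-time learner satisfies
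$$\mathcal E\le d^{-\gamma}\operatorname{rate}(d,n)$$
on all regular tasks for all large $d$. This remains true if the learner receives the complete list of keys of the base.

These tasks pass both diagnostics. The ratio $n/d$ diverges, and choosing $\sigma$ makes $\nu$ an arbitrarily small constant. The theorem covers Algorithm 1 of *Six Requirements* with any polynomial-time rule for selecting its knobs.

**The construction.** A pancake sample satisfies $|v^\top x|\approx1$, so we can label it without knowing $v$. Multiply each sample by $1$ or $1+\varepsilon$ according to a private coin. We can still label it, and the label now depends on the coin.

If the samples are pancakes, the labels follow a sign-lost relation, and an accurate learner recovers the coins. If the samples are Gaussian, recovery is impossible under two conditions. The length of a key hides its coin when $D\varepsilon^2\ll1$, and the labels hide it when the key appears far fewer than $\varepsilon^{-2}$ times.

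We place $d/D$ such instances, each with nearly $D^2$ keys, in orthogonal blocks. The conditions become $\varepsilon^2\ll\min\{1/D,\ dD/n\}$. Optimizing over $D\le d$ gives $\operatorname{rate}(d,n)$.

## 4 Attainment: a one-pass inner loop

Algorithm 1 is a matrix exponentiated-gradient update (Tsuda et al., 2005). It makes no branch choices. It accepts a warm start, which Section 5 uses.

> **Algorithm 1: Matrix-memory inner loop**
>
> **Require:** context, query key, warm start $w_0$, radius $r$.
>
> Constants: $T=n+1$, $\ \eta=r\sqrt{\log T/(Td)}$, $\ c_0=\frac{\sin 3}{6}$, $\ \Gamma=2+e^{\sigma^2/2}$, $\ c_1=\frac{c_0}{2\Gamma^2}$.
>
> 1. Insert the query at a uniform position $J\in\{1,\dots,T\}$ of the context. Call the keys $k_1,\dots,k_T$ and set $S=\frac1T\sum_tk_tk_t^\top$.
> 2. Set $\bar w=w_0/\max\{1,\|S^{1/2}w_0\|/3\}$ and $x_t=\big(\bar w^\top k_t,\ (S^\dagger)^{1/2}k_t\big)\in\mathbb R^{d+1}$.
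> 3. Set $M_1=\operatorname{diag}(1,T^{-2}I_d)$, and write $q_t=x_t^\top M_tx_t$.
> 4. For $t=1,\dots,J-1$: if $\eta\|x_t\|^2\le c_1$, set
> $$M_{t+1}=\exp\big(\log M_t-\eta(\psi(q_t)-z_t)\,x_tx_t^\top\big);$$
> otherwise set $M_{t+1}=M_t$.
> 5. **Return** $G(q_J)$.

**Theorem 3 (Guarantee on every base).** Let $w_0$ be independent of the context and query. Suppose $r^2\ge1/n$ and
$$\mathbb E_{w_0}\min_\pm\mathbb E_k\big(k^\top(w_0\pm u)\big)^2\le r^2 .$$
Then Algorithm 1 has $\mathcal E\le Cr\sqrt{d\log n/n}$. In particular, $w_0=0$ and $r=3$ give $\mathcal E\le C\sqrt{d\log n/n}$ on every task.

The last statement needs no moment or anti-concentration condition on the keys. Together with Proposition 1(b) and Theorem 2, it determines the exponent.

**Corollary 4 (Optimal exponent).** Assume Hypothesis H, and let $n=\lfloor d^\alpha\rfloor$ with $\alpha>1$. The supremum of the numbers $\kappa$ for which some polynomial-time learner has $\mathcal E=O(d^{-\kappa})$ uniformly over tasks is
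$$\max\{(\alpha-1)/2,\ \alpha-2\}.$$

Unlimited computation reaches the exponent $\alpha-1$. So does truncated least squares when the signed labels $m+\sigma\xi$ are observed. The gap is thus a computational cost of losing the sign.

## 5 Independent pairs: where the gap closes

In a *pair task* the key is $k=X-X'$. The items $X,X'$ are independent and identically distributed, with $\mathbb EX=0$ and $\mathbb EXX^\top=I$. The learner sees both items, and every example uses fresh ones. We assume no higher moments.

Independence gives the identity $\mathbb E[y^2XX'^\top]=-2uu^\top$ for every such item distribution. Accordingly, put $\Lambda=\sqrt{nd}/\log n$ and
$$\widehat W=-\frac1{4n}\sum_{i=1}^ny_i^2\big(X_iX_i'^\top+X_i'X_i^\top\big)\mathbf 1\{\|X_i\|\|X_i'\|\le\Lambda\}. \tag{2}$$
Let $\hat w$ be a top eigenvector of $\widehat W$, scaled so that $\|\hat w\|^2=\max\{\lambda_{\max}(\widehat W),0\}$.

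**Theorem 5 (Pair relations).** Let $\delta=\sqrt{d/n}\,\log n$. On every pair task:

(a) the predictor $F_\sigma(\hat w^\top k_q)$ has $\mathcal E\le C\delta^2/s$;

(b) computing $\hat w$ on half of the context, and running Algorithm 1 on the other half with $w_0=\hat w$ and $r^2=C\delta$, gives $\mathcal E\le C\delta^{3/2}$.

For pair tasks, then, decodability suffices: if $\nu$ is bounded away from one, part (a) gives $\tilde O(d/n)$. Part (b) also covers attributes carried by a small fraction of the items.

The exponents $1/2$ and $3/4$ both have unconditional counterparts. A *statistical-query learner* submits functions $\phi$ of one example, with values in $[0,1]$, and finally outputs a predictor. For a query with mean $\pi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$ (Feldman et al., 2017).

**Theorem 6 (Statistical-query lower bounds).** Fix $\gamma>0$ and $\alpha>1$, and let $n=\lfloor d^\alpha\rfloor$. There is $\theta>0$ such that, for all large $d$ and every learner making at most $\exp(d^\theta)$ queries to $\mathrm{VSTAT}(n)$:

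(a) if $\alpha<2$, some task with isotropic keys and $s=1$, and some valid oracle, force $\mathcal E\ge d^{-\gamma}\sqrt{d/n}$;

(b) if $\alpha<3$, some pair task and some valid oracle force $\mathcal E\ge d^{-\gamma}(d/n)^{3/4}$.

In (b), slightly fewer than a fraction $\sqrt{d/n}$ of the items carry the attribute. Pairs of two such items are too scarce to reveal $u$, and pairs with only one reproduce the hard task of (a).

## 6 Related work

**Inner loops.** *Six Requirements* proves information-theoretic bounds for all learners and an approximation bound for fixed features. Those bounds do not distinguish efficient learners from inefficient ones, and they do not determine the rate of approach to the floor.

**Phase retrieval and mixed regression.** Model (1) is equivalent to symmetric two-component mixed regression. Chen et al. (2014) attain near-minimax rates efficiently for Gaussian-type designs. Dhawan et al. (2023) analyze EM locally for differences of one-hot items. Computational barriers are known for sparse signals (Fan et al., 2018; Arpino & Venkataramanan, 2023). We know of no earlier matching bounds for efficient prediction with a dense signal and an arbitrary design. Estimator (2) combines spectral initialization (Netrapalli et al., 2013) with the double-centering identity of classical multidimensional scaling.

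**Hardness of prediction.** Turning a learner into a distinguisher is a standard method; Daniely et al. (2013) use it to prove a sample–time tradeoff. Zhang et al. (2014) and Buhai et al. (2024) give prediction gaps in sparse linear regression. The new ingredients in Theorem 2 are the hidden rescaling and the choice of blocks that makes it tight at every $\alpha$. Theorem 6 uses the counting argument of Feldman et al. (2017) and the hidden-direction Hermite calculation of Diakonikolas et al. (2017).

**Two pancakes.** Davis et al. (2021) cluster this mixture with $\tilde O(D^2)$ samples and conjecture that efficient methods need that many. The evidence includes low-degree bounds at zero thickness (Mao & Wein, 2021) and sum-of-squares bounds for thicker components (Diakonikolas et al., 2024). Lattice reduction solves the problem at zero or exponentially small thickness (Zadik et al., 2022; Diakonikolas & Kane, 2022). For this reason Hypothesis H is restricted to inverse-polynomial thickness.

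**Matrix updates.** Lifting $u$ to $uu^\top$ is the idea of PhaseLift (Candès et al., 2013). The analysis of Algorithm 1 uses the potential of Tsuda et al. (2005), the matching loss of Helmbold et al. (1999), and a second-order regret bound of the kind in Hazan et al. (2012). We adapt these tools to unbounded keys and a warm start.

## 7 Scope and conclusion

The results assume a bounded signal and an independent Gaussian residual of fixed, known variance. We have not optimized the dependence on that variance. The lower bounds are worst-case and asymptotic, so they do not contradict experiments on particular bases. Theorem 2 and Corollary 4 depend on Hypothesis H. Theorem 6 concerns an oracle model, and we do not claim that our algorithms run in it. Whether $3/4$ is optimal for all polynomial-time learners on pair tasks remains open.

Within this scope, the diagnostics of *Six Requirements* suffice for an efficient $\tilde O(d/n)$ rate when the relation compares independent whitened items. Under Hypothesis H they do not suffice for general sign-lost relations. There, a one-pass update and a closed-form head together attain the best worst-case exponent available in polynomial time.

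## A Proofs

We first record two inequalities. Since $F_\sigma'(m)=\operatorname{erf}(m/\sqrt2\sigma)$, the function $F_\sigma$ is 1-Lipschitz and $|F_\sigma'(m)|\le C|m|$. Hence $G$ is bounded and Lipschitz. The function $\psi$ is nondecreasing, satisfies $|\psi|\le2$, and has slope at least $c_0$ on $[0,10]$.

Put $H(x)=\min\{x^2,|x|\}$. For $q\ge0$ and $q^\star\in[0,9]$ it follows that
$$(G(q)-G(q^\star))^2\le CH(q-q^\star),\qquad(\psi(q)-\psi(q^\star))(q-q^\star)\ge c_0H(q-q^\star). \tag{3}$$

### A.1 Proposition 1

We use two results of Györfi et al. (2002). Both concern least squares, truncated at $\pm L$, over a class containing the regression function.

- Theorem 11.3: for a linear class of dimension $p$, a regression function bounded by $L$ and conditional variance at most $V$, the expected squared $L^2$ error is $O(\max\{V,L^2\}\,p\log n/n)$.
- Theorem 11.5: for responses bounded by $L\ge1$ and a class whose subgraphs have VC dimension $p$, the error is $O_L(p\log n/n)$.

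For (a), fit $z$ over the class $k\mapsto\psi(\min\{(w^\top k)^2,9\})$, $w\in\mathbb R^d$. This is a fixed monotone transformation of the class $|w^\top k|$, so its subgraph dimension is $O(d)$. Apply the Lipschitz map $G\circ\psi^{-1}$ to the fit.

For (b), the response $y^2-\sigma^2$ has conditional mean $m^2\in[0,9]$ and conditional variance $4\sigma^2m^2+2\sigma^4\le C$. Quadratic forms have dimension $d(d+1)/2$. Apply Theorem 11.3 and then the Lipschitz map $G$, whose value is unchanged by truncation at $\pm9$. ∎

### A.2 Theorem 2

Suppose such a learner exists. We build a test that contradicts Hypothesis H.

**Parameters.** Given a large $D$, set
$$\beta=\min\{1,\tfrac{\alpha-1}2\},\qquad B=\lceil D^{1/\beta-1}\rceil,\qquad d=BD,\qquad n=\lfloor d^\alpha\rfloor,$$
$$N=\lfloor D^{2-\gamma/4}\rfloor,\qquad \tau=D^{-2\alpha/\beta-2},\qquad\varepsilon^2=d^{-\gamma/2}\operatorname{rate}(d,n).$$
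Then $D\asymp d^\beta$. Whether $\alpha\le3$ or $\alpha>3$, we have $\operatorname{rate}(d,n)\le C/D$ and $\operatorname{rate}(d,n)\le CBD^2/n$. Therefore
$$D\varepsilon^2\le Cd^{-\gamma/2},\qquad\frac{n\varepsilon^2}{BN}\le Cd^{-\gamma/4}. \tag{4}$$
For large $D$ we also have $\tau D\le n^{-2}$ and $\varepsilon\ge n^{-1/2}$.

**The test.** It receives $N$ vectors in $\mathbb R^D$.

1. Choose a uniform block $J\in\{1,\dots,B\}$, and call the input vectors $x_{J1},\dots,x_{JN}$. For every other block $b$, draw a uniform unit vector $v_b$ and samples $x_{b1},\dots,x_{bN}$ from $\Pi_{v_b,\tau}$.
2. Draw independent uniform scales $f_{bj}\in\{1,1+\varepsilon\}$. Let $k_{bj}\in\mathbb R^d$ equal $\sqrt B f_{bj}x_{bj}$ in block $b$ and zero elsewhere. Let $\mathcal D$ be uniform on the keys $\pm k_{bj}$.
3. Draw $n$ keys independently from $\mathcal D$. Label each occurrence of $\pm k_{bj}$ by $|f_{bj}+\sigma\xi|$, with fresh noise.
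4. Give the learner the list of keys and this context, and query it at each $k_{Jj}$. Stop any run that exceeds the learner's polynomial time bound, and take its prediction to be zero. Guess $f_{Jj}$ according to which of $F_\sigma(1)$ and $F_\sigma(1+\varepsilon)$ is nearer to the prediction.
5. Answer "pancakes" if at least $3N/4$ guesses are correct.

The running time is polynomial in $D$.

**Pancake input.** Let $v_J$ be the input's hidden direction, and set $u=B^{-1/2}(v_1,\dots,v_B)$. Then $u^\top k_{bj}=f_{bj}v_b^\top x_{bj}$. The blocks are independent and identically distributed, so $J$ is independent of the task and the context.

The law $\Pi_{v,\tau}$ is isotropic and subgaussian with an absolute constant. The empirical second-moment matrix of one block is therefore within $C\sqrt{D/N}=o(1)$ of $I_D$, except with probability $2e^{-D}$ (Vershynin, 2018, Theorem 4.6.1). Gaussian tail bounds give $\|x_{bj}\|^2\le1.5D$ and $\big||v_b^\top x_{bj}|-1\big|\le\tau D$, except with probability $e^{-cD}$. By a union bound, with probability $1-o(1)$ the task $(\mathcal D,u)$ is regular and
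$$\big||u^\top k_{bj}|-f_{bj}\big|\le2n^{-2}\quad\text{for all }b,j. \tag{5}$$

Fix such a task together with its scales. A genuine label for $\pm k_{bj}$ has the law of $\big||u^\top k_{bj}|+\sigma\xi\big|$. By (5), the simulated context is within total variation $C/n$ of a genuine one, so we may analyze a genuine context.

We have $F_\sigma(1+\varepsilon)-F_\sigma(1)\ge c\varepsilon$. By (5), a wrong guess thus forces squared excess error at least $c\varepsilon^2$ at that key. The keys $+k_{bj}$ carry half the mass of $\mathcal D$. Averaging over $J$, the expected fraction of wrong guesses is at most
$$C\mathcal E/\varepsilon^2\le Cd^{-\gamma/2}.$$
By Markov's inequality the test answers "pancakes" with probability $1-o(1)$.

**Gaussian input.** Let $Z$ collect $J$, all data of the other blocks, the indices and signs drawn in step 3, and the learner's randomness. It is independent of $f=(f_{Jj})_{j\le N}$ and of the input vectors. Given $Z$, the guesses depend only on the observation $O$ consisting of the vectors $f_{Jj}x_{Jj}$ and the $n_J$ labels from block $J$.

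Compare the law of $O$ given $(f,Z)$ with its law when all these scales equal one. Each vector contributes relative entropy at most
$$\mathrm{KL}\big(\mathcal N(0,(1+\varepsilon)^2I_D)\,\|\,\mathcal N(0,I_D)\big)=\tfrac D2\big(2\varepsilon+\varepsilon^2-2\log(1+\varepsilon)\big)\le D\varepsilon^2.$$
Each label contributes at most $\varepsilon^2/(2\sigma^2)$, by data processing. These observations are independent given $(f,Z)$, and $\mathbb En_J=n/B$. Mutual information is at most the mean relative entropy to any reference law, so (4) gives
$$I(f;O\mid Z)\le ND\varepsilon^2+\frac{n\varepsilon^2}{2\sigma^2B}=o(N).$$

Guesses independent of $f$ would be correct in $3N/4$ places with probability at most $e^{-N/8}$, by Hoeffding's inequality. Data processing for this event (Fano's inequality) yields
$$\Pr(\text{answer is "pancakes"})\le\frac{I(f;O\mid Z)+\log2}{N/8}=o(1).$$
Both error probabilities vanish, which contradicts Hypothesis H. ∎

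### A.3 Theorem 3 and Corollary 4

**Reduction to a full pass.** Consider running the update on $T$ independent labeled examples through all $T$ rounds. Steps 1–2 use no labels, and $q_t$ uses only labels from earlier rounds. With $q_t^\star=(u^\top k_t)^2$, the uniform choice of $J$ therefore gives
$$\mathcal E=\frac1T\,\mathbb E\sum_{t=1}^T\big(G(q_t)-G(q_t^\star)\big)^2. \tag{6}$$

**The comparator.** Given $w_0$, replace $u$ by $-u$ if necessary, so that $w_0-u$ attains the minimum in the hypothesis. The law of the examples is unchanged. Put
$$\zeta=S^{1/2}(u-\bar w),\qquad \varrho=\|\zeta\|^2,\qquad M^\star=(1,\zeta)(1,\zeta)^\top.$$
Every $k_t$ lies in the range of $S$, so $x_t^\top M^\star x_t=q_t^\star$.

The vector $S^{1/2}\bar w$ is the projection of $S^{1/2}w_0$ onto the ball of radius 3, and this ball contains $S^{1/2}u$. Hence
$$\varrho\le36,\qquad\mathbb E\varrho\le r^2,\qquad\sum_t\|x_t\|^2\le T(d+9). \tag{7}$$

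**The potential.** For $M\succ0$ let
$$\Phi(M)=\operatorname{tr}\big(M^\star\log M^\star-M^\star\log M+M-M^\star\big).$$
Klein's inequality gives $\Phi\ge0$. Direct calculation gives
$$\Phi(M_1)=(1+\varrho)\log(1+\varrho)-\varrho+2\varrho\log T+d/T^2 .$$
By (7) and $r^2\ge1/n$, we obtain $\mathbb E\Phi(M_1)\le Cr^2\log T$.

**One update.** Let $\mathcal I=\{t:\eta\|x_t\|^2\le c_1\}$, a set determined by $w_0$ and the keys. For $t\in\mathcal I$, put $g_t=\psi(q_t)-z_t$ and $A_t=\eta g_tx_tx_t^\top$. Then $|g_t|\le\Gamma$ and $\|A_t\|\le1$. The Golden–Thompson inequality and $e^{-A_t}\preceq I-A_t+A_t^2$ give
$$\operatorname{tr}M_{t+1}\le\operatorname{tr}M_t-\operatorname{tr}(M_tA_t)+\operatorname{tr}(M_tA_t^2).$$
Consequently
$$\Phi(M_{t+1})-\Phi(M_t)\le-\eta g_t(q_t-q_t^\star)+\eta^2\Gamma^2\|x_t\|^2q_t. \tag{8}$$

Write $H_t=H(q_t-q_t^\star)$. Given $w_0$, all keys and the earlier labels, $g_t$ has mean $\psi(q_t)-\psi(q_t^\star)$. By (3), the first term of (8) has conditional mean at most $-\eta c_0H_t$.

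Since $q_t\le10+H_t$ and $\eta\Gamma^2\|x_t\|^2\le c_0/2$, the second term is at most
$$10\eta^2\Gamma^2\|x_t\|^2+\tfrac12\eta c_0H_t.$$

**Summation.** All these quantities are bounded given $w_0$ and the keys. Sum (8) under that conditioning, rearrange, and average using (7):
$$\frac{c_0}2\,\mathbb E\sum_{t\in\mathcal I}H_t\le\frac{Cr^2\log T}\eta+C\eta Td.$$
By (7), at most $\eta T(d+9)/c_1$ rounds lie outside $\mathcal I$. Each contributes at most 9 to the sum in (6). With (3), we conclude that
$$\mathcal E\le C\Big(\frac{r^2\log T}{\eta T}+\eta d\Big)\le Cr\sqrt{d\log n/n}.$$

For Corollary 4, use Algorithm 1 when $\alpha\le3$ and the quadratic head otherwise. Theorem 2 excludes every larger exponent. ∎

### A.4 Theorem 5

Write $\widehat W=\frac1n\sum_iW_i$.

**Mean.** We have $\mathbb E[y^2\mid X,X']=(u^\top X-u^\top X')^2+\sigma^2\le C$. Also $|u^\top X|\le3$ almost surely, by averaging over $X'$. Expand the square, multiply by $XX'^\top$ and take expectations. By independence and centering, only the cross term survives, so $\mathbb E[y^2XX'^\top]=-2uu^\top$. Without truncation, $W_i$ would therefore have mean $uu^\top$.

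The event $A=\{\|X\|\|X'\|>\Lambda\}$ has probability at most $d^2/\Lambda^2$. For a unit vector $a$, independence gives $\mathbb E(a^\top X)^2(a^\top X')^2=1$. By Cauchy–Schwarz,
$$|a^\top(\mathbb EW_i-uu^\top)a|\le C\,\mathbb E\big[|a^\top X||a^\top X'|\mathbf 1_A\big]\le Cd/\Lambda=C\delta.$$

**Fluctuation.** For independent centered symmetric $d\times d$ matrices $Y_i$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le C\log d\,\Big\|\sum_i\mathbb EY_i^2\Big\|+C\log^2d\ \mathbb E\max_i\|Y_i\|^2 .$$
Take $Y_i=W_i-\mathbb EW_i$. We have $\mathbb E[y^4\mid X,X']\le C$ and
$$(XX'^\top+X'X^\top)^2\preceq2\|X'\|^2XX^\top+2\|X\|^2X'X'^\top,$$
so $\mathbb EY_i^2\preceq CdI$. Moreover $\|W_i\|\le\Lambda y_i^2$ and $\mathbb E\max_iy_i^4\le C\log^2n$. Thus $\Delta=\|\widehat W-uu^\top\|$ satisfies
$$\mathbb E\Delta^2\le C\Big(\delta^2+\frac{d\log d}n+\frac{\Lambda^2\log^4n}{n^2}\Big)\le C\delta^2 .$$

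**The eigenvector.** Weyl's inequality gives $\|\widehat W-\hat w\hat w^\top\|\le\Delta$. The matrix $\hat w\hat w^\top-uu^\top$ therefore has operator norm at most $2\Delta$. It has rank at most two, and its nuclear norm equals $\|\hat w-u\|\|\hat w+u\|$. This product is thus at most $4\Delta$.

Choose the sign of $\hat w$ so that $\hat w^\top u\ge0$. Then $\|\hat w+u\|\ge\max\{\|u\|,\|\hat w-u\|\}$, and so
$$\|\hat w-u\|^2\le\min\{16\Delta^2/\|u\|^2,\ 4\Delta\}.$$

Finally, $\mathbb Ekk^\top=2I$ and $s=2\|u\|^2$. The first bound proves (a), because $F_\sigma$ is even and 1-Lipschitz. The second verifies the hypothesis of Theorem 3 with $r^2=C\delta$, which gives $\mathcal E\le C\sqrt\delta\sqrt{d\log n/n}\le C\delta^{3/2}$. ∎

### A.5 Theorem 6

Choose $0<\theta<\min\{\gamma/4,1/4\}$ such that $\alpha+4\theta<2$ for (a), or $\alpha+4\theta<3$ for (b). Put $\rho=d^{-1/2+\theta}$.

Two independent uniform unit vectors have $|u^\top v|>\rho$ with probability at most $2e^{-d\rho^2/2}$. By a union bound there is a set $U$ of $\lfloor\exp(d^{2\theta}/4)\rfloor$ unit vectors with $|u^\top v|\le\rho$ for all distinct $u,v\in U$.

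**A counting fact.** Suppose vectors $a_u$ in a Hilbert space satisfy $\|a_u\|^2\le K$ and $|\langle a_u,a_v\rangle|\le\kappa$ for $u\ne v$. If $\|\phi\|\le1$, then
$$\#\{u:\langle\phi,a_u\rangle^2\ge2\kappa\}\le K/\kappa. \tag{9}$$
To see this, let $j$ be the count, and sum those $a_u$ with the signs of $\langle\phi,a_u\rangle$. Cauchy–Schwarz gives $2\kappa j^2\le jK+j^2\kappa$.

**The tasks.** For $\varepsilon\le1/2$, let $m$ be symmetric with $m^2$ uniform on $[1-\varepsilon,1+\varepsilon]$. Its density $\ell$ relative to $\mathcal N(0,1)$ is at most $C/\varepsilon$. Let $Q_u$ be the isotropic law of $mu+g_\perp$, where $g_\perp\sim\mathcal N(0,I-uu^\top)$ is independent of $m$. Put $p=d^{-2\theta}\sqrt{d/n}$.

For (a), take $\varepsilon^2=p$ and the task $(Q_u,u)$.

For (b), take $\varepsilon^4=p$. An item is zero with probability $1-p$, and is otherwise $p^{-1/2}$ times a sample of $Q_u$. The task direction is $\sqrt p\,u$. The items are centered and whitened, and the signal is at most $2\sqrt{3/2}<3$.

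Write $P_u$ for the law of an example. In (a), the reference law $P_0$ has a standard Gaussian key and an independent label with the same marginal as under $P_u$. In (b), $P_0$ keeps the joint law of the label and the pattern of zero items, and makes the nonzero items independent $\mathcal N(0,p^{-1}I)$ vectors. Neither reference law depends on $u$. Let $L_u=dP_u/dP_0$.

**Correlations in (a).** Let $\chi^2$ be the mean chi-squared divergence of the law of $y$ given $m$ from the marginal law of $y$. The values of $|m|$ differ by at most $C\varepsilon$. Convexity and data processing therefore give $\chi^2\le e^{C\varepsilon^2/\sigma^2}-1\le C\varepsilon^2$. It follows that
$$\|L_u\|_{P_0}^2\le(\sup\ell)(1+\chi^2)\le C/\varepsilon.$$

Let $h_j$ be the orthonormal Hermite polynomials. Expanding conditionally on $y$ gives
$$\langle L_u-1,L_v-1\rangle_{P_0}=\sum_{j\ge1}(u^\top v)^j\,\mathbb E\big[\mathbb E[h_j(m)\mid y]^2\big].$$
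Odd terms vanish by symmetry. Since $\mathbb Eh_2(m)=0$, Cauchy–Schwarz bounds the coefficient at $j=2$ by $\operatorname{Var}(h_2(m))\,\chi^2\le C\varepsilon^4$. Cramér's inequality $|h_j(x)|\le Ce^{x^2/4}$ bounds every other coefficient by a constant. For distinct $u,v\in U$ the correlation is thus at most
$$C(\varepsilon^4\rho^2+\rho^4)=C\big(d^{-2\theta}/n+d^{-2+4\theta}\big)=o(1/n).$$

**Correlations in (b).** Condition on the pattern of zero items. Two zero items contribute nothing. One nonzero item gives the bound $C(\varepsilon^4\rho^2+\rho^4)$ just proved.

For two nonzero items, expand in the products $h_j(m)h_l(m')$, whose terms carry the factor $(u^\top v)^{j+l}$. Terms with $j+l$ odd vanish under the joint sign change. Cramér's inequality bounds the sum of the remaining nonconstant terms by $C\rho^2$. The conditional squared norm of $L_u$ is at most $C/\varepsilon^2$, by the same chi-squared argument with a bounded signal.

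Weighting the patterns, the correlation is at most
$$C\big(p\varepsilon^4\rho^2+p\rho^4+p^2\rho^2\big)\le C\big(d^{-2\theta}/n+d^{-3/2+2\theta}n^{-1/2}\big)=o(1/n).$$

**Queries.** For a query $\phi$, write $\pi_0$ and $\pi_u$ for its means under $P_0$ and $P_u$. The oracle returns $\pi_0$ whenever that answer is valid, and $\pi_u$ otherwise.

If $\pi_0$ is invalid, then $t=|\pi_u-\pi_0|$ satisfies $t>1/n$ and $nt^2>\pi_u(1-\pi_u)$. Hence
$$\operatorname{Var}_{P_0}\phi\le\pi_0(1-\pi_0)\le\pi_u(1-\pi_u)+t\le2nt^2.$$
Apply (9) to $a_u=L_u-1$ and the centered, normalized query, with $\kappa=1/(4n)$. The answer $\pi_0$ is invalid for at most $Cn/\varepsilon^2$ directions.

Fix the learner's randomness and follow the run in which every answer is $\pi_0$. Since $\exp(d^\theta)\,Cn/\varepsilon^2=o(|U|)$, this is the actual run for all but $o(|U|)$ directions. It ends with one fixed predictor.

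**The final predictor.** Let $R(m)=F_\sigma(m)-\mathbb EF_\sigma(m)$. The derivative of $G$ is bounded above and away from zero on $[1/2,3/2]$. Therefore $|R|\le C_1\varepsilon$ on the support of $m$, and $V=\mathbb ER^2\ge c\varepsilon^2$.

We claim that a fixed function of $x$ predicts $F_\sigma(u^\top x)$ with squared error at most $V/2$ under $Q_u$ for at most $C/\varepsilon$ directions $u\in U$.

Subtract $\mathbb EF_\sigma(m)$ from the function and clip it to $[-C_1\varepsilon,C_1\varepsilon]$. Call the result $\varphi$; clipping does not increase the error. Error at most $V/2$ implies
$$\mathbb E_{Q_u}[\varphi(x)R(u^\top x)]\ge V/4.$$
In Gaussian $L^2$, put $a_u(x)=R(u^\top x)\ell(u^\top x)/\varepsilon$. Then $\|a_u\|^2\le C/\varepsilon$. Its Hermite coefficients are bounded, and they vanish at degree zero and at odd degrees. Thus $|\langle a_u,a_v\rangle|\le C\rho^2=o(1)$ for $u\ne v$. The displayed inequality says $\langle\varphi/(C_1\varepsilon),a_u\rangle\ge c$, so (9) with $\kappa=c^2/2$ proves the claim.

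In (a), apply the claim to the final predictor. In (b), apply it to the predictor's restriction to pairs whose first item is nonzero and whose second is zero, an event of probability $p(1-p)$. Average over $u\in U$ and the learner's randomness. Some $u$ then gives
$$\mathcal E\ge c\varepsilon^2=c\,d^{-2\theta}\sqrt{d/n}\quad\text{in (a)},\qquad \mathcal E\ge cp\varepsilon^2=c\,d^{-3\theta}(d/n)^{3/4}\quad\text{in (b)}.$$
Since $3\theta<\gamma$, both statements follow for large $d$. ∎
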